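\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}
\title{The threshold at which whales lose from rational blockchain censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the censorship attack of Yeo and Zhang when $n$ validators join in uniformly random order, until the coalition has voting power at least $t$ and at least $k$ members. For two levels of voting power, Jiang, Yeo and Wen showed that the whales lose reward for large $k<n$, provided that $n$ is exponentially large in the number of whales. We remove the condition on $n$ and determine the losing sizes exactly: if no whale holds more than $1-t$, they form a non-empty interval $k^*\le k<n$. We then treat any non-uniform distribution of voting power, the whales being the largest validators. For fixed $t$, and outside a window of width $O(\lambda\alpha)$, the whales collectively gain below and lose above $k/n=t+z_t\sqrt{t(1-t)(H-1/n)}$, for all $k<n$. Here $z_t$ is the normal $t$-quantile, $H$ is the Herfindahl index, $\alpha$ is the largest voting power, and $\lambda\ge1$ is an explicit parameter that is close to $1$ when whales and minnows are well separated.
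\end{abstract}

\section{Introduction}
In the rational censorship attack of Yeo and Zhang~\cite{yeo}, validators answer a public call to form a coalition, which then ignores everyone else and divides all block rewards. The coalition needs voting power $t$ to run the chain. To stay undetected, it also needs at least $k$ of the $n$ validators.

Jiang, Yeo and Wen~\cite{jyw} asked whether large validators benefit from this attack. In their model, $w$ whales hold power $\alpha\le1-t$ each, equal minnows hold the rest, and the arrival order is uniform. Their main theorem says that the whales' expected reward $\Phi(k,t)$ falls below the honest reward $\alpha w$ on a final range of sizes $k<n$, as long as
\begin{equation*}
n\ge n_0=\left\lceil w+1+\frac1\alpha+\frac{(w-1)(2^w-w-1)}{\alpha(1-\alpha w)wt}\right\rceil .
\end{equation*}
They point out that the range is conservative and that $n_0$ is too large to cover Solana. They also ask what happens for other distributions of voting power.

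In this work, we find where the whales' gain turns into a loss. Two effects compete. A whale is more likely than a minnow to be the arrival that completes the coalition, which helps the whales. A whale also dilutes the coalition that it joins, which hurts them. We show that, when no validator is too large and the two groups are well separated, the effects balance where the first $k$ arrivals reach power $t$ with probability about $t$, in a suitably smoothed sense.

\subsection{Our contributions}
All results concern a uniform arrival order and the whales' total expected reward.
\begin{itemize}
\item (Exact range.) In the two-level model, for all $n>w\ge1$, the reward $\Phi(k,t)$ is first constant, then decreasing, then increasing in $k$, where some phases may be empty. This shape was seen in the simulations of~\cite{jyw}. If $\alpha\le1-t$, the whales lose exactly when $k^*\le k<n$, for a threshold $k^*\le n-1$ given by an explicit finite sum. If $\alpha>1-t$, they never lose (\Cref{thm:exact}).
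\item (Arbitrary voting powers.) For every non-uniform distribution, we locate the change from gain to loss at
\[
k/n=t+z_t\sqrt{t(1-t)(H-1/n)}+O(\lambda\alpha),
\]
where the implied constant depends only on $t$ (\Cref{thm:main}). The statement is informative when $\lambda\alpha$ is small. In general, the order of the error cannot be improved. For a fixed number of equal whales, we also find the exact term of order $\alpha$ as $\alpha\to0$ and $\alpha n\to\infty$ (\Cref{cor:few}).
\item (Numerical examples.) For the two-level Ethereum instance of~\cite{jyw}, the threshold is $k^*=5711$, against the earlier bound $7232$. For the Solana instance, which the earlier theorem does not cover, we show that $k^*\le795$.
\end{itemize}

\subsection{Related work}
\paragraph{Blockchain censorship attacks.}
Yeo and Zhang~\cite{yeo} prove that attacking is a subgame perfect equilibrium, and remark that a participant may still be worse off than without the attack. The closest work to ours is~\cite{jyw}, from which we take the model, the quantity $\Phi$ and the observation that dilution hurts whales. Its proof combines Jensen's inequality with a tail bound for the event that the first $k$ arrivals have too little power. Near the threshold this event is typically not rare, so we evaluate its contribution. Coordinated equivocation attacks are studied in~\cite{chung}, and transaction-level censorship in~\cite{fox,saraf}.

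\paragraph{Ratios and stopped sums.}
Both effects have classical counterparts in statistics: the bias of ratio estimators~\cite{hartley}, and the bias caused by stopping when a budget is spent~\cite{glynn}. Neyman~\cite{neyman} developed renewal theory for sampling without replacement, and our overshoot bound is an elementary estimate of that kind.

\paragraph{Sampling without replacement.}
We use the sampling martingale of Serfling~\cite{serfling}, Hoeffding's comparison theorem~\cite{hoeffding} and H\"oglund's normal approximation~\cite{hoglund}. \Cref{lem:zero} adapts the zero-bias coupling of Goldstein and Reinert~\cite{goldstein} to whale--minnow pairs.

\subsection{Organisation}
\Cref{sec:background} fixes the model and recalls the tools. \Cref{sec:two} solves the two-level case. \Cref{sec:validity} treats arbitrary voting powers and proves the main theorem. \Cref{sec:numerical} covers Ethereum and Solana, and \Cref{sec:discussion} lists open problems.

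\section{Background and notation}\label{sec:background}
\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x\vee y=\max\{x,y\}$. For a vector, $\|\cdot\|$ is the Euclidean norm. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. The standard normal distribution function is $\Nor$, and $z_t=\Nor^{-1}(t)$. Constants in $O(\cdot)$ depend only on $t$.

\subsection{Glossary}
\begin{description}
\item[$t$, $k$, $\kappa$:] Required power $t\in(0,1)$, required size $k\in[n]$, and $\kappa=k/n$.
\item[$W$, $M$:] The whales $W=[w]$ and the minnows $M=[n]\setminus W$.
\item[$\alpha$, $\beta$:] The largest power $\alpha=v_1$ and the whales' total power $\beta=\sum_{i\in W}v_i$.
\item[$H$, $\sigma$:] The Herfindahl index $H=\sum_iv_i^2$, and $\sigma=\sqrt{H-1/n}$.
\item[$\Phi(k,t)$:] The whale's gain (\Cref{def:gain}).
\item[$D$, $\lambda$, $\delta$:] Parameters comparing whales with minnows (\Cref{def:sep}).
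\item[$G_k$:] Smoothed probability that $k$ arrivals reach power $t$ (\Cref{def:G}).
\end{description}

\subsection{Model}
The voting powers $v_1\ge\dots\ge v_n>0$ sum to $1$ and are not all equal. The whales are the $w$ largest validators, for any chosen $1\le w<n$. Rewards are proportional to power, so the whales earn $\beta$ when there is no attack.

In the attack, validators arrive in uniformly random order. Let $S_m$ be the power of the first $m$ arrivals, and let $A_m$ be the part of it held by whales.

\begin{definition}[Whale's gain~\cite{jyw}]\label{def:gain}
The coalition consists of the first $K=\min\{m\ge k\mid S_m\ge t\}$ arrivals, and
\[
\Phi(k,t)\coloneqq\E\left[\frac{A_K}{S_K}\right].
\]
\end{definition}
The whales \emph{gain} if $\Phi(k,t)>\beta$ and \emph{lose} if $\Phi(k,t)<\beta$. Clearly $\Phi(n,t)=\beta$.

\subsection{Sampling without replacement}
Let $x\in\mathbb R^n$ be non-zero with $\sum_ix_i=0$, and let $X_m$ be the sum of $x_i$ over the first $m$ arrivals. We use two published results.

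By Hoeffding~\cite[Theorem 4]{hoeffding}, for continuous convex $f$, the mean $\E f(X_m)$ is at most the corresponding mean for $m$ draws with replacement. By H\"oglund~\cite{hoglund}, for $1\le k<n$ and an absolute constant $C$,
\begin{equation}\label{eq:BE}
\sup_u\left|\Prob\left(\frac{X_k}{\sqrt{\kappa(1-\kappa)}\,\|x\|}\le u\right)-\Nor(u)\right|\le\frac{C\sum_i|x_i|^3}{\sqrt{\kappa(1-\kappa)}\,\|x\|^3}.
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem:moments}
Let $x,x'$ have zero sum, with partial sums $X_m,X'_m$.
\begin{enumerate}
\item[(i)] $\E[X_mX'_m]=\frac{m(n-m)}{n(n-1)}\sum_ix_ix'_i$.
\item[(ii)] $\tilde X_m\coloneqq X_m/(1-m/n)$ is a martingale for $0\le m<n$.
\item[(iii)] $\E\max_{m\ge k}|X_m|^p=O\big((1-k/n)\|x\|^p\big)$ for $p\in\{2,4\}$ and $0\le k\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), a given validator is among the first $m$ with probability $m/n$, and a given pair with probability $\frac{m(m-1)}{n(n-1)}$. For (ii), the next term has conditional mean $-X_m/(n-m)$.

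For (iii), by reversing the order it suffices to bound $\E\max_{m\le\ell}|X_m|^p$ by $O((\ell/n)\|x\|^p)$. If $\ell\le n/2$, Doob's inequality for $\tilde X$ bounds it by $O(\E|X_\ell|^p)$, and Hoeffding's theorem gives $\E|X_\ell|^p\le4(\ell/n)\|x\|^p$. If $\ell>n/2$, apply the case $\lfloor n/2\rfloor$ to the order and to its reverse.\qed
\end{proof}

\section{Whales and minnows}\label{sec:two}
In this section, each whale has power $\alpha$ and each minnow has power $\varepsilon<\alpha$. Put $d=\alpha-\varepsilon$ and
\[
s_k(j)\coloneqq\alpha j+\varepsilon(k-j)=\varepsilon k+dj,\qquad a_k\coloneqq\left\lceil\frac{t-\varepsilon k}{d}\right\rceil .
\]
A set of $k$ validators containing $j$ whales has power $s_k(j)$, which is at least $t$ exactly when $j\ge a_k$. For $1\le k<n$, let
\[
b_k(j)\coloneqq\binom{w-1}{j-1}\binom{n-w-1}{k-j}.
\]
This is positive exactly on the non-empty interval of integers
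\[
\J_k\coloneqq\{j\mid\max\{1,k+w+1-n\}\le j\le\min\{w,k\}\}.
\]
We study the increments $\Delta_k\coloneqq\Phi(k+1,t)-\Phi(k,t)$. Their formula has at most one negative term.

\begin{lemma}\label{lem:increment}
Let $c_k=\alpha\varepsilon w(n-w)\big/\big((k+1)\binom n{k+1}\big)$. For $1\le k<n$,
\begin{equation}\label{eq:increment}
\Delta_k=c_k\sum_{j\in\J_k}\frac{b_k(j)}{s_{k+1}(j)s_k(j)}\left(\frac{d\,\ind\{j>a_k\}}{s_k(j-1)}-\ind\{j=a_k\}\right).
\end{equation}
\end{lemma}
\begin{proof}
If $S_k<t$, the size requirements $k$ and $k+1$ give the same coalition. Otherwise they give the first $k$ and the first $k+1$ arrivals. Hence
\[
\Delta_k=\E\left[\ind\{S_k\ge t\}\left(\frac{A_{k+1}}{S_{k+1}}-\frac{A_k}{S_k}\right)\right].
\]
Condition on there being $j$ whales among the first $k+1$ arrivals. If $j\in\{0,k+1\}$, the share does not change. Otherwise, the last arrival is a whale with probability $j/(k+1)$. In that case $S_k=s_k(j-1)$, and the share rises by $\alpha\varepsilon(k+1-j)/(s_{k+1}(j)s_k(j-1))$. If it is a minnow, then $S_k=s_k(j)$, and the share falls by $\alpha\varepsilon j/(s_{k+1}(j)s_k(j))$. The conditional mean is therefore
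\[
\frac{\alpha\varepsilon j(k+1-j)}{(k+1)s_{k+1}(j)}\left(\frac{\ind\{j>a_k\}}{s_k(j-1)}-\frac{\ind\{j\ge a_k\}}{s_k(j)}\right).
\]
Multiply by the probability $\binom wj\binom{n-w}{k+1-j}/\binom n{k+1}$ and sum over $j$. The result follows from $j(k+1-j)\binom wj\binom{n-w}{k+1-j}=w(n-w)b_k(j)$ and $s_k(j)-s_k(j-1)=d$.\qed
\end{proof}

To compare the positive terms with the negative one, define for $a\in\J_k$
\[
Q(k,a)\coloneqq\sum_{l\ge1,\ a+l\in\J_k}q_l(k,a),
\]
where
\begin{equation}\label{eq:q}
q_l(k,a)\coloneqq\frac{d\,s_{k+1}(a)s_k(a)}{s_{k+1}(a+l)s_k(a+l)s_k(a+l-1)}\prod_{j=a}^{a+l-1}\frac{(w-j)(k-j)}{j(n-w-k+j)}.
\end{equation}
The product equals $b_k(a+l)/b_k(a)$. So if $a_k\in\J_k$, then $\Delta_k$ has the sign of $Q(k,a_k)-1$.

\begin{lemma}\label{lem:monotone}
$Q(k,a)$ is non-increasing in $a\in\J_k$. If $k+1<n$ and $a\in\J_k\cap\J_{k+1}$, then $Q(k+1,a)\ge Q(k,a)$, with strict inequality when $Q(k,a)>0$.
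\end{lemma}
\begin{proof}
Lowering $a$ or raising $k$ removes no term from the sum, so we compare term by term. All factors below are positive.

For the dependence on $a$, write $q_l(k,a)$ as
\[
\frac{d}{s_{k+1}(a+l)s_k(a+l)}\cdot\frac{s_{k+1}(a)}{a}\cdot\prod_{j=a}^{a+l-1}\frac{(w-j)(k-j)}{n-w-k+j}\cdot\prod_{j=a+1}^{a+l-1}\frac{s_k(j-1)}{j\,s_k(j)}.
\]
The first three factors decrease in $a$. In the last product $j\ge2$, and
\[
\frac{s_k(j-1)}{j\,s_k(j)}\ge\frac{s_k(j)}{(j+1)s_k(j+1)}\iff s_k(j)^2\ge(j+1)d^2 .
\]
This holds because $s_k(j)\ge jd$ and $j^2\ge j+1$.

For the dependence on $k$, use \eqref{eq:q}. The ratios $s_{k+1}(a)/s_{k+1}(a+l)$ and $s_k(a)/s_k(a+l)$ increase strictly in $k$. For $j=a+l-1$, so does $(k-j)/s_k(j)=(k-j)/(\alpha j+\varepsilon(k-j))$. The remaining factors are non-decreasing in $k$.\qed
\end{proof}

\begin{theorem}\label{thm:exact}
Consider the two-level model with any $n>w\ge1$, $\alpha>\varepsilon>0$ and $t\in(0,1)$. The sequence $\Delta_1,\dots,\Delta_{n-1}$ consists of zeros, then negative terms, then at most one zero, then positive terms, where any block may be empty. Moreover:
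\begin{enumerate}
\item[(a)] If $\alpha\le1-t$, then $k^*\coloneqq\min\{k\ge1\mid\sum_{m=k}^{n-1}\Delta_m>0\}$ exists, $k^*\le n-1$, and
\[
\Phi(k,t)<\alpha w\iff k^*\le k<n .
\]
Every $k$ with $\Delta_k>0$ satisfies $k\ge k^*$.
\item[(b)] If $\alpha>1-t$, then $\Phi(k,t)\ge\alpha w$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
As $k$ grows, $a_k$ does not increase and the endpoints of $\J_k$ do not decrease. So the cases $a_k>\max\J_k$, $a_k\in\J_k$ and $a_k<\min\J_k$ occur in this order. By \Cref{lem:increment}, $\Delta_k=0$ in the first case and $\Delta_k>0$ in the third.

Suppose that $k$ and $k+1$ both fall in the second case. Then $a_k\in\J_{k+1}$, since $a_{k+1}\le a_k\le\max\J_k$. By \Cref{lem:monotone},
\[
Q(k+1,a_{k+1})\ge Q(k+1,a_k)\ge Q(k,a_k),
\]
and the last inequality is strict if $Q(k,a_k)\ge1$. This proves the sign pattern.

For (a), we have $\J_{n-1}=\{w\}$ and $s_{n-1}(w-1)=1-\alpha\ge t$. Thus $a_{n-1}<w$ and $\Delta_{n-1}>0$. Since $\alpha w-\Phi(k,t)=\sum_{m=k}^{n-1}\Delta_m$, the whales lose at $n-1$, and $k^*$ is the first size at which they lose. The sign pattern gives
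\[
\Phi(k,t)\le\Phi(k^*,t)\vee\Phi(n-1,t)<\alpha w\qquad(k^*\le k<n).
\]
If $\Delta_k>0$, all later increments are positive, so $k\ge k^*$.

For (b), a set that misses a whale has power at most $1-\alpha<t$. Hence $A_K=\alpha w$, while $S_K\le1$.\qed
\end{proof}

\section{Analysis of the validity range}\label{sec:validity}
We now locate the threshold. From here on, the voting powers are arbitrary.

\begin{definition}[Separation]\label{def:sep}
Let $h_W=\frac1\beta\sum_{i\in W}v_i^2$ and $h_M=\frac1{1-\beta}\sum_{j\in M}v_j^2$ be the stake-weighted mean powers of the two groups, so that $h_W>h_M$. Define
\[
D\coloneqq\beta(1-\beta)(h_W-h_M),\qquad
\lambda\coloneqq1+\frac{h_Wh_M}{\beta(1-\beta)(h_W-h_M)^2},\qquad
\delta\coloneqq\sqrt{\lambda\alpha}.
\]
\end{definition}
For example, $h_W\ge2h_M$ gives $\lambda\le1+2/(\beta(1-\beta))$. In the two-level model, $\lambda=1+1/(w(n-w)d^2)$, which tends to $1$ as $n\to\infty$ with $\alpha$ and $w$ fixed.

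Let $y_i=v_i(\ind\{i\in W\}-\beta)$. The vectors $y$ and $(v_i-1/n)_i$ have zero sum, their inner product is $D$, and the second has norm $\sigma$. Their partial sums are
\[
Y_m=A_m-\beta S_m,\qquad Z_m=S_m-m/n .
\]
In particular, $\Phi(k,t)-\beta=\E[Y_K/S_K]$.

Multiplying $\|y\|^2=\beta(1-\beta)((1-\beta)h_W+\beta h_M)$ by $H=\beta h_W+(1-\beta)h_M$ gives $\|y\|^2H=\lambda D^2$. We will repeatedly use
\begin{equation}\label{eq:sizes}
\frac1n\le H\le\alpha\le\sqrt H\le\delta,\qquad\sigma\le\sqrt H,\qquad\|y\|H\le\|y\|\sqrt{\alpha H}=D\delta .
\end{equation}

The first lemma computes the correlation of $Y_k$ with any function of $S_k$.

\begin{lemma}\label{lem:zero}
For $1\le k<n$, there is a random variable $S_k^*$ with a density such that $|S_k^*-S_k|\le\alpha$ and, for every Lipschitz $f$,
\[
\E[Y_kf(S_k)]=\frac{k(n-k)}{n(n-1)}\,D\,\E f'(S_k^*).
\]
\end{lemma}
\begin{proof}
Let $\xi_i$ indicate that $i$ is among the first $k$ arrivals. With sums over $i\in W$ and $j\in M$,
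\[
Y_k=\sum_{i,j}v_iv_j(\xi_i-\xi_j),\qquad D=\sum_{i,j}v_iv_j(v_i-v_j).
\]
Let $T^{ij}$ be the power of the first $k-1$ arrivals other than $i$ and $j$. Conditioning on $(\xi_i,\xi_j)$ gives
\[
\E[(\xi_i-\xi_j)f(S_k)]=\frac{k(n-k)}{n(n-1)}\,\E\int_{v_j}^{v_i}f'(T^{ij}+x)\,dx .
\]
Independently of the order, draw $(I,J)=(i,j)$ with probability $v_iv_j(v_i-v_j)/D$, and then draw $V$ uniformly from $[v_J,v_I]$. The identity holds with $S_k^*=T^{IJ}+V$.

If at most one of $I,J$ is among the first $k$ arrivals, then $S_k^*-S_k$ is $V$ minus the power of one validator. If both are, it is the power of arrival $k+1$ minus $v_I+v_J-V$. In each case it is a difference of two numbers in $[0,\alpha]$.\qed
\end{proof}

\begin{definition}\label{def:G}
$G_k\coloneqq\Prob(S_k^*\ge t)$.
\end{definition}
By \Cref{lem:zero},
\begin{equation}\label{eq:sandwich}
\Prob(S_k\ge t+\alpha)\le G_k\le\Prob(S_k\ge t-\alpha).
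\end{equation}

The second lemma bounds the amount by which the coalition overshoots.

\begin{lemma}\label{lem:overshoot}
Let $R=S_K-(S_k\vee t)$. If $\alpha\le(1-t)/2$, then $\E R^2\le4\alpha H/(1-t)$.
\end{lemma}
\begin{proof}
Call $i$ pivotal if its arrival first brings the total power to at least $t$, and let $\phi_i$ be the probability of this event. When $i$ is pivotal, $0\le R\le v_i$. Thus $\E R^2\le H\max_i\phi_i$.

Fix $i$, and let $T_0,\dots,T_{n-1}$ be the partial sums of power of the other validators. The position of $i$ is uniform and independent of these sums. Hence $\phi_i=\E\nu/n$, where $\nu$ counts the $m$ with $t-v_i\le T_m<t$. Each such $m$ is less than $n-1$, because $T_{n-1}=1-v_i\ge t$. Given the past, the step from such an $m$ has mean
\[
\frac{1-v_i-T_m}{n-1-m}\ge\frac{1-t}{2n}.
\]
These steps add up to at most $v_i+\alpha\le2\alpha$. Therefore $\frac{1-t}{2n}\E\nu\le2\alpha$, that is, $\phi_i\le4\alpha/(1-t)$.\qed
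\end{proof}

We can now estimate the whale's gain for all coalition sizes at once.

\begin{proposition}\label{prop:expansion}
If $\alpha\le(1-t)/8$, then for all $1\le k<n$,
\[
\Phi(k,t)-\beta=D\left(1-\frac{G_k}{t\vee\kappa}+O\big((1-\kappa)\delta\big)\right).
\]
\end{proposition}
\begin{proof}
Write $\theta=t\vee\kappa$ and $G=G_k$. By \Cref{lem:moments,lem:zero}, $\E|S_k^*-\kappa|\le\sigma+\alpha\le2\sqrt H$. Considering $\kappa<t$ and $\kappa\ge t$ separately, we obtain
\begin{equation}\label{eq:switch}
(\theta-\kappa)G+(\theta-t)(1-G)\le\E|S_k^*-\kappa|\le2\delta .
\end{equation}
Since $K=k$ when $S_k\ge t$,
\[
\Phi(k,t)-\beta=\E\left[\frac{Y_k}{S_k\vee t}\right]+\Gamma,\qquad
\Gamma\coloneqq\E\left[\ind\{S_k<t\}\left(\frac{Y_K}{S_K}-\frac{Y_k}t\right)\right].
\]

\emph{Step 1: dilution.} Apply \Cref{lem:zero} to $f(x)=1/(x\vee t)$, whose derivative is $-\ind\{x\ge t\}(x\vee t)^{-2}$ almost everywhere. As $(x\vee t)^{-2}$ is Lipschitz,
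\begin{align*}
\E\left[\frac{Y_k}{S_k\vee t}\right]&=-\kappa(1-\kappa)D\left(\frac G{\theta^2}+O(\delta)\right)\\
&=-\frac{1-\theta}\theta DG+O\big((1-\kappa)D\delta\big).
\end{align*}
The second line is immediate if $\kappa\ge t$. If $\kappa<t$, it follows from \eqref{eq:switch} and $1-\kappa>1-t$. It remains to prove that
\begin{equation}\label{eq:goal}
\Gamma=D(1-G)+O\big((1-\kappa)D\delta\big).
\end{equation}

\emph{Step 2: the case $\kappa>(1+t)/2$.} Here $\kappa-t-\alpha\ge(1-t)/4$. Markov's inequality for $Z_k^4$ and \Cref{lem:moments}(iii) give $\Prob(S_k<t+\alpha)=O((1-\kappa)H^2)$. This bounds both $1-G$ and $\Prob(S_k<t)$. By Cauchy--Schwarz,
\[
|\Gamma|\le\frac2t\Big(\Prob(S_k<t)\,\E\max_{m\ge k}Y_m^2\Big)^{1/2}=O\big((1-\kappa)\|y\|H\big).
\]
So \eqref{eq:goal} holds by \eqref{eq:sizes}.

\emph{Step 3: the case $\kappa\le(1+t)/2$.} Now an error $O(D\delta)$ suffices. On $\{S_k<t\}$ we have $S_K=t+R$, and off this event $Y_K=Y_k$. Since $\E Y_k=0$, \Cref{lem:moments,lem:overshoot} give
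\begin{equation}\label{eq:gamma}
\Gamma=\frac{\E Y_K}t+O\big(\|Y_K\|_2\|R\|_2\big)=\frac{\E Y_K}t+O(D\delta).
\end{equation}

We first keep the stopping time away from $n$. Let $r=\lfloor(3+t)n/4\rfloor$, $\ell=\lceil\theta n\rceil$ and $L=\min\{K,r\}$. Since $1/n\le(1-t)/8$, we have $r/n\ge(1+t)/2+1/n$, so $k\le\ell\le r$. For $m\le r$, the factor $1/(1-m/n)$ in $\tilde Y_m$ and $\tilde Z_m$ is $O(1)$. As in Step 2, $\Prob(K>r)=\Prob(S_r<t)=O(H^2)$. Hence, with $R'=S_L-(S_k\vee t)$,
\[
\E Y_K=\E Y_L+O(\|y\|H),\qquad\|R'\|_2\le\|R\|_2+O(H)=O(\sqrt{\alpha H}).
\]
By the definition of $Z_L$, we have $L/n=(S_k\vee t)+R'-Z_L$. This gives both
\begin{equation}\label{eq:L}
\|L/n-\theta\|_2\le\|Z_k\|_2+\|R'\|_2+\|Z_L\|_2=O(\sqrt H)
\end{equation}
and
\begin{equation}\label{eq:three}
Y_L=\tilde Y_L\big(1-(S_k\vee t)\big)-\tilde Y_LR'+(1-L/n)\tilde Y_L\tilde Z_L .
\end{equation}

By optional stopping, \Cref{lem:zero} and \eqref{eq:switch}, the first term of \eqref{eq:three} has mean
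\[
\E\big[\tilde Y_k(1-(S_k\vee t))\big]=-\frac k{n-1}DG=-\theta DG+O(D\delta).
\]
The second has mean $O(\|y\|\sqrt{\alpha H})=O(D\delta)$. By \eqref{eq:L} and H\"older's inequality with exponents $2,4,4$, the third has mean $(1-\theta)\E[\tilde Y_L\tilde Z_L]+O(\|y\|H)$.

To evaluate $\E[\tilde Y_L\tilde Z_L]$, fix $m<r$ and condition on the first $m$ arrivals. Then $\tilde Y_{m+1}-\tilde Y_m$ is $n/(n-m-1)$ times the centred value of $y$ at the next arrival. Its conditional variance is thus $O(\|y\|^2/n)$, and likewise that of $\tilde Z_{m+1}-\tilde Z_m$ is $O(\sigma^2/n)$. The conditional drift of $\tilde Y_m\tilde Z_m$ is the covariance of these two increments, so it is $O(\|y\|\sigma/n)$ per step. Comparing the stopping times $L$ and $\ell$ with $\min\{L,\ell\}$, and using \eqref{eq:L},
\[
\E[\tilde Y_L\tilde Z_L]-\E[\tilde Y_\ell\tilde Z_\ell]=O\big(\|y\|\sigma\,\E|L-\ell|/n\big)=O(\|y\|H).
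\]
By \Cref{lem:moments}(i),
\[
\E[\tilde Y_\ell\tilde Z_\ell]=\frac{n\ell D}{(n-1)(n-\ell)}=\frac{\theta D}{1-\theta}+O(D/n).
\]
So the third term of \eqref{eq:three} has mean $\theta D+O(D\delta)$.

Adding the three means and applying \eqref{eq:switch} once more,
\[
\E Y_K=\theta D(1-G)+O(D\delta)=tD(1-G)+O(D\delta).
\]
With \eqref{eq:gamma}, this proves \eqref{eq:goal}.\qed
\end{proof}

The sign of the gain is therefore decided by comparing $G_k$ with $t$.

\begin{proposition}\label{prop:criterion}
There are $c_1,C_1>0$, depending only on $t$, such that if $\delta\le c_1$ and $1\le k<n$, then
\[
G_k\le t-C_1\delta\implies\Phi(k,t)>\beta,\qquad G_k\ge t+C_1\delta\implies\Phi(k,t)<\beta .
\]
\end{proposition}
\begin{proof}
Let $C_0$ be the implied constant in \Cref{prop:expansion}. Take $C_1=C_0+4$ and $c_1=\min\{(1-t)/8,\,1/(2C_0)\}$. With $\theta=t\vee\kappa$, the difference $\Phi(k,t)-\beta$ has the sign of $\theta-G_k$ whenever $|\theta-G_k|>C_0(1-\kappa)\delta$. This proves the first implication. It also proves the second when $\kappa\le t+3\sqrt H$, since then $\theta\le t+3\delta$.

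Let $\kappa>t+3\sqrt H$. We have $\E Z_k^2=\kappa(1-\kappa)\frac{nH-1}{n-1}\le(1-\kappa)H$. By \eqref{eq:sandwich} and Chebyshev's inequality,
\[
1-G_k\le\Prob(|Z_k|\ge2\sqrt H)\le(1-\kappa)/4 .
\]
Hence $G_k-\theta\ge\frac34(1-\kappa)>C_0(1-\kappa)\delta$.\qed
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
For every $t\in(0,1)$ there is a constant $C=C(t)$ with the following property. Let $v_1\ge\dots\ge v_n>0$ sum to $1$ and not be all equal, let the whales be the $w$ largest validators with $1\le w<n$, and put
\[
\kappa^*\coloneqq t+z_t\sqrt{t(1-t)(H-1/n)}.
\]
Then, for all $1\le k<n$,
\begin{align*}
\Phi(k,t)&>\beta\qquad\text{if }k/n\le\kappa^*-C\lambda\alpha,\\
\Phi(k,t)&<\beta\qquad\text{if }k/n\ge\kappa^*+C\lambda\alpha .
\end{align*}
\end{theorem}
\begin{proof}
Let $u=\min\{t,1-t\}$ and $B=u^{-1/2}\vee|z_t|$, so that $|\kappa^*-t|\le B\sigma$. Choose $c\le c_1$, depending only on $t$, such that $\delta\le c$ implies $C_1\delta\le u/2$ and $\alpha+B\sigma\le u/2$. Recall that $\lambda\alpha=\delta^2$. If $\delta>c$, both ranges of $k$ are empty once $C\ge(1+B)/c^2$. So assume that $\delta\le c$ and $|\kappa-\kappa^*|\ge C\delta^2$, with $C\ge2$. By \Cref{prop:criterion}, it suffices to show that $G_k-t$ has the sign of $\kappa-\kappa^*$ and absolute value at least $C_1\delta$.

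Suppose first that $|\kappa-t|\ge\alpha+B\sigma$. Then $\kappa-t$ and $\kappa-\kappa^*$ have the same sign. Since $\E Z_k^2\le\sigma^2/2$, we have $\Prob(|Z_k|\ge B\sigma)\le u/2$. By \eqref{eq:sandwich}, $G_k\ge1-u/2\ge t+u/2$ if $\kappa>t$, and $G_k\le u/2\le t-u/2$ if $\kappa<t$. This is enough.

Suppose now that $|\kappa-t|<\alpha+B\sigma$. Then $\kappa\in[u/2,1-u/2]$. Also $2\alpha\le|\kappa-\kappa^*|\le\alpha+2B\sigma$, so $\alpha\le2B\sigma$ and $|\kappa-t|\le3B\sigma$. Thus
\[
x\coloneqq\frac{\kappa-t}{\sigma\sqrt{t(1-t)}}=z_t+\frac{\kappa-\kappa^*}{\sigma\sqrt{t(1-t)}}
\]
lies in a bounded interval that depends only on $t$. Apply \eqref{eq:BE} to $Z_k$, using $\sum_i|v_i-1/n|^3\le\alpha\sigma^2$. Together with \eqref{eq:sandwich}, this gives
\[
G_k=\Nor\left(\frac{\kappa-t}{\sigma\sqrt{\kappa(1-\kappa)}}\right)+O\left(\frac\alpha\sigma\right)=\Nor(x)+O\left(\sigma+\frac\alpha\sigma\right)=\Nor(x)+O\left(\frac{\delta^2}\sigma\right).
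\]
The implied constants do not depend on $C$. By the mean value theorem, $\Nor(x)-t$ has the sign of $\kappa-\kappa^*$ and absolute value at least $c'C\delta^2/\sigma$, for some $c'>0$ depending only on $t$. Since $\delta\le\delta^2/\sigma$, a large enough $C$ completes the proof.\qed
\end{proof}

For $t=1/2$ the quantile vanishes, so the change occurs at $k/n=1/2+O(\lambda\alpha)$. For other $t$, the Gaussian term exceeds the error when $\lambda\alpha=o(\sigma)$, as with many equal whales and bounded $\lambda$. With a fixed number of whales, which is the regime of~\cite{jyw}, a different quantile appears.

\begin{corollary}\label{cor:few}
In the two-level model, fix $w$ and $t$, and let $\alpha\to0$ and $\alpha n\to\infty$. Then
\[
k^*/n=t+\big(tw-\gamma+o(1)\big)\alpha .
\]
Here $\gamma$ is the $(1-t)$-quantile of $N+U$, where $N\sim\mathrm{Binomial}(w-1,t)$ and $U$ is an independent uniform variable on $[0,1]$.
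\end{corollary}
\begin{proof}
We have $d/\alpha\to1$ and $\delta^2=\alpha+\alpha/(w(n-w)d^2)\to0$. The construction in \Cref{lem:zero} gives $S_k^*=\varepsilon k+d(N'+U)$, where $N'\sim\mathrm{Hypergeometric}(n-2,w-1,k-1)$ is independent of $U$.

Fix $x\in\mathbb R$ and take $k=\lfloor(t+x\alpha)n\rfloor$. Then $N'$ converges in law to $N$. Since $\varepsilon n=1-wd$, we also have $(t-\varepsilon k)/d\to tw-x$. Hence $G_k\to\Prob(N+U\ge tw-x)$. As $N+U$ has a positive density on $(0,w)$, this limit exceeds $t$ if $x>tw-\gamma$ and is below $t$ if $x<tw-\gamma$. Now apply \Cref{prop:criterion} and \Cref{thm:exact}.\qed
\end{proof}

\begin{remark}
The error in \Cref{thm:main} cannot in general be replaced by $o(\lambda\alpha)$. Take $w=1$ and $t=2/3$, with $\alpha\to0$ and $\alpha^2n\to\infty$, so that $\lambda\to1$ and $\sigma/\alpha\to1$. \Cref{cor:few} gives $(k^*/n-t)/\alpha\to1/3$, whereas $(\kappa^*-t)/\alpha\to z_{2/3}\sqrt2/3\approx0.203$.

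Nor can $\lambda$ be dropped. Take $t=1/2$, odd $n\ge3$, and $d$ so small that $K=k\vee\frac{n+1}2$ in every order. The whales' share is a strictly concave function of their number in the coalition. By Jensen's inequality, as in~\cite{jyw}, they lose for every $k<n$, although $\alpha\approx1/n$.
\end{remark}

\section{Numerical examples}\label{sec:numerical}
We apply \Cref{thm:exact} with $t=1/2$ to the two-level instances of~\cite{jyw}. We recovered $w$ and $\alpha$ from the data in that paper; they reproduce its values $n_0=19$ and $n_0=224137$, and its bound $7232$. The figures below are evaluations of finite sums, and involve no simulation.

\begin{table}[htbp]
\centering
\begin{tabular}{l@{\quad}r@{\quad}r@{\quad}l@{\quad}l@{\quad}l}
 & $n$ & $w$ & $\alpha$ & Theorem 1 of~\cite{jyw} & This work\\
\hline
Ethereum & $10040$ & $2$ & $0.153$ & $k^*\le7232$ & $k^*=5711$\\
Solana & $1397$ & $11$ & $0.0217$ & not applicable & $k^*\le795$
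\end{tabular}
\caption{The smallest coalition size at which the whales lose.}
\end{table}

\paragraph{Ethereum.}
For $5020\le k\le7231$ we have $a_k=1$. The first $k$ arrivals contain two whales, one or none. In the last case, a whale enters only if it arrives by position $7232$. Hence
\[
\Phi(k,\tfrac12)=\frac{2\alpha}{n(n-1)}\left(\frac{k(k-1)}{s_k(2)}+\frac{k(n-k)}{s_k(1)}+\sum_{m=k+1}^{7232}\frac{n-m}{s_m(1)}\right).
\]
To six decimals, this is $0.306011$ at $k=5710$ and $0.305998$ at $k=5711$. Since $\alpha w=0.306$, \Cref{thm:exact} gives $k^*=5711$. The Monte Carlo estimate in~\cite{jyw} is $5781$.

\paragraph{Solana.}
Here $a_{795}=3$. The first four terms of $Q(795,3)$ exceed $0.13$, $0.28$, $0.40$ and $0.39$, so $Q(795,3)>1$. Thus $\Delta_{795}>0$, and the whales lose for all $795\le k<1397$. Also $a_k>w$ for $k\le486$, so $\Phi$ is constant up to $k=487$. The value $425$ obtained by simulation in~\cite{jyw} is therefore not a sign change of this two-level instance.

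\section{Discussion and implications}\label{sec:discussion}
With two levels of power, some size requirement makes the whales lose exactly when no whale is indispensable, whatever the number of validators. For general distributions with small $\lambda\alpha$, the requirement that is needed is close to $tn$. For a majority attack, the whales thus lose once excluding slightly less than half of the validators would be detected. Three questions remain.

\paragraph{The critical window.}
For general distributions, \Cref{thm:main} does not determine the sign within $C\lambda\alpha$ of $\kappa^*$, and we have not made $C$ explicit. We do not know whether the sign can change more than once there.

\paragraph{Individual incentives.}
As in~\cite{jyw}, we compare the whales' total reward when everyone joins with their reward when there is no attack. This does not by itself show that a whale would refuse to join an attack already under way. An equilibrium analysis near the threshold would be useful.

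\paragraph{Other arrival orders.}
Our proofs use the uniform order throughout. It is open how the threshold moves when larger validators tend to arrive earlier.

\begin{thebibliography}{99}
\bibitem{chung} Chung, H., Liu-Zhang, C.-D.: Too late to slash: Coordinating a risk-free equivocation attack. arXiv:2609.30509 (2026)
\bibitem{fox} Fox, E., Pai, M., Resnick, M.: Censorship resistance in on-chain auctions. arXiv:2301.13321 (2023)
\bibitem{glynn} Glynn, P.W., Heidelberger, P.: Bias properties of budget constrained simulations. Oper. Res. \textbf{38}(5), 801--814 (1990)
\bibitem{goldstein} Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. \textbf{7}(4), 935--952 (1997)
\bibitem{hartley} Hartley, H.O., Ross, A.: Unbiased ratio estimators. Nature \textbf{174}, 270--271 (1954)
\bibitem{hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)
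\bibitem{hoglund} H\"oglund, T.: Sampling from a finite population. A remainder term estimate. Scand. J. Statist. \textbf{5}, 69--71 (1978)
\bibitem{jyw} Jiang, R., Yeo, M., Wen, L.: A contribution to the critique of blockchain censorship. arXiv:2608.15640 (2026)
\bibitem{neyman} Neyman, A.: Renewal theory for sampling without replacement. Ann. Probab. \textbf{10}(2), 464--481 (1982)
\bibitem{saraf} Saraf, A., Kaklamanis, I., Wadhwa, S., Elsheimy, F.: Price of censorship: Censorship resistance and throughput under rational concurrent proposers. arXiv:2607.16995 (2026)
\bibitem{serfling} Serfling, R.J.: Probability inequalities for the sum in sampling without replacement. Ann. Statist. \textbf{2}(1), 39--48 (1974)
\bibitem{yeo} Yeo, M., Zhang, H.: Rational censorship attack: Breaking blockchain with a blackboard. arXiv:2507.01453 (2025)
\end{thebibliography}

\end{document}
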